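# Sharp Limits of Bound Propagation for $\ell_2$ Verification over All Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Scalable $\ell_2$ verifiers either enclose preactivations in intervals or replace a dense semidefinite constraint by scaled diagonal dominance. We prove that neither loss can be repaired by choosing a better network. Consider a ReLU network that must accept random low-rank matrices in dimension $d$ and certifiably reject a Euclidean ball around Gaussian noise. We determine, up to logarithmic factors, the best radius certifiable on any polynomial-size network. It is $d^{1/4}$ for $\alpha,\beta$-CROWN, $d^{3/8}$ for affine-image SDP-CROWN, and $d^{1/2}$ when the dense semidefinite constraint is enforced in a single layer. The last radius is optimal for any sound verifier. The impossibility results are unconditional. They allow arbitrary depth, weights and numerical precision, intermediate bounds recomputed for each input, multi-neuron constraints, and branch-and-bound. Reaching the optimal radius with diagonal dominance requires $\exp(d^{\Omega(1)})$ neurons or verification steps. The proof combines a positivity lemma with exponentially small error and a pruning argument that controls adaptive bound tightening.

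## 1 Introduction

Bound propagation certifies a network by passing linear inequalities backward through its layers. Against an $\ell_2$ adversary, its strength depends on how much information about the input ball reaches each layer. In $\alpha,\beta$-CROWN [1, 2], that information is a list of intervals. SDP-CROWN [3] adds axis-aligned ellipsoids. Chiu, Li, Zhang and Zhang [4] recently added affine images of ellipsoids, with large empirical gains on networks without Lipschitz regularization. Their bound calls for a dense semidefinite constraint, which they replace by scaled diagonal dominance (SDD) for efficiency.

These methods are compared on fixed networks, but in applications the network can be chosen to suit the verifier. It can be trained against the relaxation, regularized, or enlarged with neurons whose only purpose is to help the proof. Branch-and-bound can then reduce the remaining gap. The observed differences between verifiers might therefore disappear with better network design.

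This raises a basic question: *Can a suitable network make a scalable $\ell_2$ verifier as strong as the semidefinite bound that it approximates?* We show that it cannot, and we find the exact exponents for a natural problem. The network must accept random low-rank matrices, and the verifier must prove that it rejects every input near a given sample of Gaussian noise. Over all networks and verification runs of polynomial size, the best radii in dimension $d$ are as follows.

| Verifier | Best certifiable radius |
|---|---|
| $\alpha,\beta$-CROWN | $\tilde\Theta(d^{1/4})$ |
| Affine-image SDP-CROWN with SDD | $\tilde\Theta(d^{3/8})$ |
| Affine-image SDP-CROWN with the dense constraint | $\Theta(d^{1/2})$ |
| Complete verification | $\Theta(d^{1/2})$ |

Thus the method of [4] gains a polynomial factor that no small network can give to $\alpha,\beta$-CROWN. Its surrogate gives up another polynomial factor that no small network can recover.

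### 1.1 Contributions

Theorem 1 is a barrier that holds for every network at once. It covers verifiers that adapt their intervals and branching to the input, with no restriction on depth or on the magnitude of any number. It persists if diagonal dominance is replaced by semidefinite blocks of size $d^{o(1)}$. Theorem 2 constructs networks that attain all three exponents. Corollary 1 shows, on a second problem, that intervals lose the full factor $\sqrt d$, up to logarithms, on every polynomial-size network.

### 1.2 Related work

Most known limits of relaxations concern a given network. Salman et al. [5] study the single-neuron convex barrier. Raghunathan et al. [6] and Soletskyi and Dalrymple [7] separate linear from semidefinite bounds on random networks. Such results leave open that another network for the same task is easy to certify. Without a size limit, interval-certified networks [8] and spectrally normalized networks [9] are in fact universal. Known limitations concern exact analysis of particular functions [10], norm-constrained architectures for $\ell_\infty$ [11], or the depth needed for high accuracy [12]. To our knowledge, the literature has no polynomial separation in $\ell_2$ radius that holds over all small networks with adaptive intermediate bounds.

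The closest mathematical work is on extended formulations [13]. Fawzi [14] proves lower bounds for polyhedral approximations of the semidefinite cone, and Song and Parrilo [15] extend them to small semidefinite blocks. Brown-Cohen and Raghavendra [16] prove average-case lower bounds for linear programs by constructing a signed kernel that is almost nonnegative on rectangles. We follow that strategy with a different kernel, whose correlation is close to one. In these works the relaxation is fixed before the instance is seen. A verifier instead builds its relaxation from the instance over many rounds, and this needs a further argument.

Our positivity proof uses Lindeberg replacement, as in the invariance principle [17]. Comparing a function with all of its derivatives is an idea found in Kane's work on polynomial threshold functions [18]. We treat branching by the smaller-subtree argument for tree-like resolution [19], and our removal of small sets is in the spirit of lifting for dag-like protocols [20]. The encoder in our last construction uses the algorithm of Alon and Naor [21].

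### 1.3 Notations

We write $\|\cdot\|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|_1$ for the entrywise $\ell_1$ norm, and $\|\cdot\|_{\rm op}$ for the spectral norm. For a random vector, $\|Z\|_{L^q}=(\mathbb E\|Z\|^q)^{1/q}$. We write $t^-=\max\{-t,0\}$. In estimates, $C$ and $c$ are positive absolute constants that may change from line to line. The integer $n$ is always sufficiently large.

## 2 Background

### 2.1 Verification by bound propagation

A ReLU network $f$ applies layers $x\mapsto\operatorname{ReLU}(z)$, with $z=Wx+b$, followed by a scalar affine map. Given a center $a$ and a radius $r$, the goal is to prove that $f(Y)>0$ whenever $\|Y-a\|\le r$.

A backward pass replaces an objective $c^T\operatorname{ReLU}(z)$ by a lower bound $g^Tz+h$ in each layer. It ends with an affine function of the input, which is minimized over the ball. The same procedure computes intervals $[\underline z_j,\overline z_j]$ for the preactivations. Branch-and-bound splits on the sign of a preactivation and repeats the computation in both cases.

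### 2.2 Affine-image SDP-CROWN

Let $\overline p_jt+\overline q_j$ be the chord of $\operatorname{ReLU}$ on $[\underline z_j,\overline z_j]$. Suppose that
$$\|D_x^{-1}(x-\hat x)\|\le1,\qquad\|D_z^{-1}(z-\hat z)\|\le1,$$
where $D_x,D_z$ are positive diagonal matrices and $\hat z=W\hat x+b$. For any slope $g$ and multipliers $\lambda,\tau,\eta,\sigma\ge0$, set
$$h=\sum_jh_j-\frac{\eta+\sigma}2,\qquad M=D_xW^T\big(\operatorname{diag}(\lambda)-\eta D_z^{-2}\big)WD_x,\tag{1}$$
$$h_j=\min_{t\in\mathbb R}\Big\{c_j\operatorname{ReLU}(t)-g_jt+\frac{\lambda_j}2(t-\hat z_j)^2-\tau_j\big(\overline p_jt+\overline q_j-\operatorname{ReLU}(t)\big)\Big\}.$$
Then $g^Tz+h\le c^T\operatorname{ReLU}(z)$ whenever $\sigma I\succeq M$, as identity (4) below shows. We call this the *dense bound*.

Theorem 1 of [4] evaluates $h_j$ in closed form and takes the least $\sigma\ge0$ with
$$\sigma\ge M_{ii}+\sum_{j\ne i}\frac{l_j}{l_i}|M_{ij}|\quad\text{for all }i,\tag{2}$$
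for a scaling $l>0$. We call this the *SDD bound*. The earlier SDP-CROWN corresponds to $M=0$. By $\alpha$-CROWN we mean the case $\lambda=0$, $\eta=\sigma=0$.

We allow the SDD and dense bounds the same two kinds of ellipsoids.

- A *propagated* ellipsoid is centered at the layer's value at $a$. Its semiaxes do not depend on $a$, and they satisfy $D_0=rI$ and $\|D_i^{-1}W^{(i)}D_{i-1}\|_{\rm op}\le1$. The propagation rule of [4] has this form.
- A *circumscribed* ellipsoid is any axis-aligned ellipsoid containing the current interval box of the layer.

### 2.3 A detection problem

Inputs are $n\times n$ matrices, so $d=n^2$. Let $L=\lfloor n/400\rfloor$, and let $U,V\in\{\pm1\}^{n\times L}$ be independent and uniform. The *signal* and the *noise* are
$$S=UV^T/\sqrt L,\qquad G\sim N(0,I_d).$$
Both have mean zero, identity covariance, and norm close to $n$ with high probability.

A network *accepts* $Y$ if $f(Y)\le0$. It should accept most signals, and the verifier should prove that it rejects the whole ball around most noise samples. This one-sided guarantee is the one sought in certified out-of-distribution detection [22]. If most signals are accepted, the ball of radius $3n$ around a typical $G$ contains an accepted signal. Hence no sound verifier certifies that radius.

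## 3 Locality in existing methods

The scalable methods share one property: apart from the input ball, every inequality they use involves only a few quantities from a list determined by the network.

Fix a family $\mathcal F$ of real functions of $Y$, called *features*, that contains $f$, the entries of $Y$, and $\|Y\|^2$. The family may depend on $f$ and $r$, but not on $a$. A *term of width $s$* is a constant plus a linear combination of at most $s$ features.

**Definition 1.** A *second-order certificate* of width $s$ for $(a,r)$ is a rooted tree whose nodes carry regions $\Omega\subseteq\mathbb R^{n\times n}$. The root carries the whole space, and $f>0$ on the region of each leaf. Each internal node is one of the following.

- A *branch step* has children $\Omega\cap\{\phi\ge0\}$ and $\Omega\cap\{\phi<0\}$, where $\phi\in\mathcal F$.
- A *bound step* has one child $\Omega\cap\{\phi\le t\}$, where $\phi\in\pm\mathcal F$. It requires an identity on $\Omega$ of the form
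$$t-\phi(Y)=\sum_j\psi_j(Y)+\big(r\|u\|+\langle u,Y-a\rangle\big)+\sigma_0\big(r^2-\|Y-a\|^2\big).\tag{3}$$
Here $u\in\mathbb R^{n\times n}$, $\sigma_0\ge0$, and each $\psi_j$ is a term of width $s$ that is nonnegative on $\Omega$.

The certificate is *first-order* if $\sigma_0=0$ in every step. Its *size* is the larger of $|\mathcal F|$ and the number of internal nodes.

Everything except $\mathcal F$ may depend on $a$. The verifier is not charged for checking that a term is nonnegative on $\Omega$. It may therefore reason exactly about all the bounds it has derived, and the only restriction is on how it uses the ball.

### 3.1 Locality in $\alpha,\beta$-CROWN

The slack of a backward pass telescopes into the slacks of the neurons and the slack of the final minimization. Each neuron's slack is an affine function of its preactivation and activation, and it is nonnegative on the current interval. The last slack is the linear ball term in (3). The split multipliers of $\beta$-CROWN contribute terms of width one.

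A run is therefore a first-order certificate of width two. Convex-hull constraints on groups of $b$ neurons, as in [23], increase the width to $2b$.

### 3.2 Locality in affine-image SDP-CROWN

With $w=D_x^{-1}(x-\hat x)$, the slack of (1) is
$$\begin{aligned}c^T\operatorname{ReLU}(z)-g^Tz-h={}&\sum_j\Big[c_j\operatorname{ReLU}(z_j)-g_jz_j+\tfrac{\lambda_j}2(z_j-\hat z_j)^2-h_j\Big]\\&+\tfrac\eta2\big(1-\|D_z^{-1}(z-\hat z)\|^2\big)+\tfrac\sigma2\big(1-\|w\|^2\big)+\tfrac12w^T(\sigma I-M)w.\end{aligned}\tag{4}$$
Each bracket is nonnegative on its interval. Under (2), the form $w^T(\sigma I-M)w$ equals
$$\sum_{i<j}|M_{ij}|\Big(\sqrt{l_j/l_i}\,w_i-\operatorname{sign}(M_{ij})\sqrt{l_i/l_j}\,w_j\Big)^2$$
plus a nonnegative combination of the $w_i^2$.

The ellipsoid constraints also decompose. For a circumscribed ellipsoid, let $m_i$ be the maximum of $w_i^2$ on its interval. Then
$$1-\|w\|^2=\Big(1-\sum_im_i\Big)+\sum_i(m_i-w_i^2).$$
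For a propagated ellipsoid, let $\Delta$ denote deviation from the value at $a$. There is a matrix $R_i$, independent of $a$, such that
$$\|D_{i-1}^{-1}\Delta x^{(i-1)}\|^2-\|D_i^{-1}\Delta z^{(i)}\|^2=\|R_i\Delta x^{(i-1)}\|^2.$$
Also $(\Delta z_j)^2-(\Delta\operatorname{ReLU}(z_j))^2\ge0$ for every neuron. These identities and inequalities telescope back to $1-\|Y-a\|^2/r^2$.

Take as features the inputs, preactivations, activations, the entries of each $R_ix^{(i-1)}$, and all their pairwise products, together with $f$ and $\|Y\|^2$. Apart from the ball term, every summand above is a quadratic polynomial in at most two variables, so it has width five. A run with $T$ passes and splits, on a network with $m$ neurons and inputs, is thus a second-order certificate of size $O(m^2+T)$.

For the dense bound, only the last summand of (4) may fail to decompose.

## 4 This work: sharp radii over all networks

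**Theorem 1.** *There are absolute constants $C,c>0$ with the following property. Let*
$$k=\lceil C(s^2+\log N)\log N\rceil,$$
*and assume $k\le cn^{1/5}$. Fix any function $f$ with $\mathbb P(f(S)\le0)\ge1/N$ and any family of at most $N$ features. With probability at least $1-1/N$ over the center $a=G$, the following hold for all certificates of width $s$ and size at most $N$.*

1. *No first-order certificate has radius $r\ge Ck^{5/2}n^{1/2}$.*
2. *No second-order certificate has radius $r\ge Ck^{5/4}n^{3/4}$.*

By Section 3, $\alpha,\beta$-CROWN is limited to radius $O(n^{1/2}\log^5N)$, and the SDD bound to radius $O(n^{3/4}\log^{5/2}N)$. Either needs $N\ge\exp(\Omega(n^{1/10}))$ to reach radius $\Omega(n)$. Semidefinite blocks on $b$ neurons have width $O(b^2)$, so blocks of size $n^{o(1)}$ do not improve the exponent $3/4$.

The theorem also limits ordinary verified accuracy. On an equal mixture of signal and noise, every network has verified accuracy at most $1/2+1/N$ at these radii.

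### 4.1 Networks that attain the bounds

**Theorem 2.** *In each case below there is a ReLU network of size polynomial in $n$ that accepts $S$ with probability $1-o(1)$. With probability $1-o(1)$ over $a=G$, it is certified without branching as follows.*

1. *$\alpha$-CROWN certifies radius $0.4\,n^{1/2}$.*
2. *The SDD bound in the first layer, with $\alpha$-CROWN elsewhere, certifies radius $cn^{3/4}/\sqrt{\log n}$.*
3. *The dense bound in one layer, with $\alpha$-CROWN elsewhere, certifies radius $0.4\,n$.*

*The first two cases use the same network, which has constant depth.*

Since $d=n^2$, Theorems 1 and 2 give the table in the introduction. Each network computes a description of its input and measures how badly that description fits. The verifier shows that no description fits any point of the ball, without analyzing how the description was computed.

### 4.2 Why bound tightening and branching do not help

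Let $E$ be a set of signals of probability at least $e^{-k}$. For most $G$, we construct a signed measure on $E$ that is nonnegative on every term that is nonnegative on $E$. Its mean is within $O(k^{5/2}\sqrt n)$ of $G$. Since signal and noise have nearly equal norms, its mean squared distance from $G$ is $O(k^{5/2}n^{3/2})$. These two estimates give the two radii.

Applying this measure to (3) shows that a bound step cannot exclude $E$. We take $E$ to be the upper tail of a feature. Each step can then discard only a tiny part of the signal distribution. These losses add under the true distribution, so they do not compound with depth. After $N$ steps, an accepted signal still survives.

## A Proof of Theorem 1

We use hypercontractivity [24]: a polynomial $Z$ of degree $p$ in independent signs or Gaussians satisfies
$$\|Z\|_{L^q}\le(q-1)^{p/2}\|Z\|_{L^2}\qquad(q\ge2).$$
Minkowski's inequality extends this to vector-valued polynomials.

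Write $S=L^{-1/2}\sum_{j\le L}\xi_j$, where $\xi_j=u_jv_j^T$ is formed from the $j$-th columns of $U$ and $V$. The $\xi_j$ are independent and symmetric, with identity covariance. For a linear map $A$, hypercontractivity gives $\|A\xi_j\|_{L^q}\le q\|A\|$.

### A.1 An almost positive operator

Let $P_t\alpha(y)=\mathbb E\,\alpha(y+\sqrt tG)$. The degree-$p$ Hermite component of $G\mapsto\alpha(y+\sqrt tG)$ has squared $L^2$ norm $t^p\|\nabla^pP_t\alpha(y)\|^2/p!$. Hence, also for vector-valued $\alpha$,
$$\sum_{p\ge0}\frac{t^p}{p!}\|\nabla^pP_t\alpha(y)\|^2=P_t(\|\alpha\|^2)(y).\tag{5}$$

Fix $0<\rho<1$, and put $\epsilon=1-\rho^2$ and $\theta=\rho/\sqrt L$. Let $\partial_\xi$ be the derivative in direction $\xi$. If $j\theta^2\le t$, then orthogonality and (5) give
$$\mathbb E\Big\|\prod_{i\le j}(1+\theta\partial_{\xi_i})P_t\alpha(y)\Big\|^2=\sum_p\binom jp\theta^{2p}\|\nabla^pP_t\alpha(y)\|^2\le P_t(\|\alpha\|^2)(y).\tag{6}$$

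Define an operator from functions of $G$ to functions of $(\xi_1,\dots,\xi_L)$ by
$$K\alpha=\prod_{j\le L}(1+\theta\partial_{\xi_j})P_1\alpha(0).$$
By (6), it is an $L^2$ contraction. Moreover $\mathbb E K\alpha=\mathbb E\alpha(G)$ and $\mathbb E[S\,K\alpha]=\rho\nabla P_1\alpha(0)=\rho\,\mathbb E[G\alpha(G)]$. Its adjoint is therefore a contraction with
$$K^*1=1,\qquad K^*S=\rho G.\tag{7}$$

**Lemma 1.** *There is an absolute constant $C_0$ with the following property. If $k\ge\log L$ is an integer and $\epsilon^2L\ge C_0k^5$, then all $[0,1]$-valued functions $\alpha,\beta$ satisfy*
$$\mathbb E(K\alpha)^-\le3e^{-k},\qquad\mathbb E(K^*\beta)^-\le3e^{-k}.$$

*Proof.* The second bound follows from the first by taking $\alpha$ to be the indicator of $\{K^*\beta<0\}$. Replacing $\alpha$ by $\max\{\alpha,e^{-k}\}$ changes $K\alpha$ by at most $e^{-k}$ in $L^2$. By Cauchy–Schwarz, it now suffices to prove
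$$\mathbb P(K\alpha\le0)\le2e^{-2k}\quad\text{when }e^{-k}\le\alpha\le1.$$

Put $\Lambda^2=2e^{12}k/\epsilon$ and $\omega=\theta\Lambda$. Then
$$(k\omega)^4\le\frac{4e^{24}}{C_0}\cdot\frac kL,\tag{8}$$
so $k\omega$ is as small as we wish when $C_0$ is large. For a smooth function $\Phi$, define the vector
$$\mathcal J(\Phi,y)=\big(e^{-k},\ \Phi(y),\ \nabla\Phi(y)/\Lambda,\ \dots,\ \nabla^k\Phi(y)/\Lambda^k\big).$$
For a vector $X$ of this shape, let $X_0$ be the entry occupied by $\Phi(y)$, and set
$$\Psi(X)=\exp(-6kX_0/\|X\|).$$

Let $G_1,\dots,G_L$ be independent copies of $G$. For $0\le j\le L$, define
$$\Phi_j=\prod_{i\le j}(1+\theta\partial_{\xi_i})P_{\epsilon+j\theta^2}\alpha,\qquad y_j=\theta\sum_{i>j}G_i,\qquad X^{(j)}=\mathcal J(\Phi_j,y_j).$$
Since $\Phi_L(y_L)=K\alpha$, we have $\mathbb P(K\alpha\le0)\le\mathbb E\Psi(X^{(L)})$.

*Step 1: the Gaussian endpoint.* Let $m=P_\epsilon\alpha(y_0)\ge e^{-k}$. For $1\le p\le k$, take $q=1+k/p$. By the dual form of hypercontractivity, the degree-$p$ component of $\alpha(y_0+\sqrt\epsilon G)$ has $L^2$ norm at most
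$$(q-1)^{p/2}m^{1-1/q}\le(k/p)^{p/2}e^pm.$$
Thus $\|\nabla^pP_\epsilon\alpha(y_0)\|^2\le(e^2k/\epsilon)^pm^2$. It follows that $\|X^{(0)}\|\le2m$ and $\Psi(X^{(0)})\le e^{-3k}$.

*Step 2: high derivatives.* Fix $j\ge1$, and put
$$\Phi=P_{\theta^2}\Phi_{j-1},\qquad T_i=\nabla^i\Phi(y_j),\qquad X=\mathcal J(\Phi,y_j).$$
These are independent of $(\xi_j,G_j)$. By (5), $\|\nabla^iP_\epsilon\alpha\|^2\le i!\,\epsilon^{-i}$ everywhere. Applying (6) to this derivative gives $\mathbb E\|T_i\|^2\le i!\,\epsilon^{-i}$. So, outside an event of probability $e^{-10k}$,
$$\|T_i\|^2\le i!\,(e^{10}/\epsilon)^i\quad\text{for all }i>k.$$
For $k<i\le k+p$ we have $i!\le2^ik!\,(i-k)!\le(2k)^ip!$, and hence $\|T_i\|^2/\Lambda^{2i}\le p!\,e^{-2i}$. The first entry of $X$ absorbs the sum of these terms. Therefore
$$\sum_{i=p}^{k+p}\frac{\|T_i\|^2}{\Lambda^{2i}}\le p!\,\|X\|^2\quad\text{for all }p\ge1.\tag{9}$$

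*Step 3: one replacement.* Condition on all variables except $(\xi_j,G_j)$, and assume (9). Since $\Psi$ is invariant under positive scaling, divide all vectors by $\|X\|$. For the same linear map $A$,
$$X^{(j)}=X+A\xi_j,\qquad X^{(j-1)}=X+AG_j+R,$$
where $R$ collects the Hermite components of degree at least two in $G_j$.

By (9), the component of degree $p$ has $L^2$ norm at most $\omega^p$. Thus $\|A\|\le\omega$, and hypercontractivity gives $\|R\|_{L^q}\le2q\omega^2$ whenever $q\omega^2\le1/4$. Both increments, $Z=A\xi_j$ and $Z=AG_j+R$, therefore satisfy
$$\|Z\|_{L^8}\le C\omega,\qquad\big\|\min\{\|Z\|,1\}\big\|_{L^q}\le2q\omega\quad(q\ge2).\tag{10}$$
The second bound is automatic when $q\omega^2>1/4$.

On $\{\|X'\|\ge1/2\}$, the $p$-th derivative of $\Psi$ has operator norm at most $Ck^p\Psi(X')$ for $p\le4$. The error of the cubic Taylor polynomial at $X$ is consequently at most
$$C\,\Psi(X)\,(k\|Z\|)^4\exp\big(Ck\min\{\|Z\|,1\}\big).$$
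For $\|Z\|\le1/2$ this is Taylor's theorem. For larger $Z$ it follows from $\Psi(X+Z)\le e^{12k}\Psi(X)$. By (10), Cauchy–Schwarz and the smallness of $k\omega$, the expected error is at most $C(k\omega)^4\Psi(X)$.

Now compare the expected Taylor polynomials of the two increments.

- Both linear terms vanish.
- The quadratic terms differ by $O(k^2\omega^4)\Psi(X)$, because $\xi_j$ and $G_j$ have equal covariance and $R$ is orthogonal to linear functions of $G_j$.
- The cubic terms differ by $O(k^3\omega^4)\Psi(X)$. The terms without $R$ vanish by symmetry, and the others are bounded by Hölder's inequality.

The same expansion shows that the conditional mean of $\Psi(X^{(j-1)})$ is at least $\Psi(X)/2$. On the exceptional event of Step 2, we use $\Psi\le e^{6k}$. By (8), for large $C_0$,
$$\mathbb E\Psi(X^{(j)})\le(1+k/L)\,\mathbb E\Psi(X^{(j-1)})+e^{-4k}.$$
Iterating gives $\mathbb E\Psi(X^{(L)})\le e^k(e^{-3k}+Le^{-4k})\le2e^{-2k}$. $\square$

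### A.2 Exact pseudo-distributions on small sets

**Lemma 2.** *For every convex 1-Lipschitz function $F$,*
$$\mathbb P\big(|F(S)-\mathbb EF(S)|>t\big)\le Ce^{-ct^2}+2e^{-n}.$$

*Proof.* Talagrand's inequality gives the tail $Ce^{-ct^2}$ for convex 1-Lipschitz functions of independent signs [25]. Given $V$, the function $U\mapsto F(UV^T/\sqrt L)$ is convex with Lipschitz constant $\|V\|_{\rm op}/\sqrt L$. This constant is at most $C$, except with probability $2e^{-n}$ [25].

The function $V\mapsto\mathbb E_UF(UV^T/\sqrt L)$ is convex and $\sqrt{n/L}$-Lipschitz, because $\mathbb E\|UH^T\|^2=n\|H\|^2$ for every $H$. Apply Talagrand's inequality to both functions. $\square$

Let $E$ be a subset of the finite support of $S$. A *pseudo-distribution on $E$* is a signed measure $\nu$ on $E$ of total mass one, such that $\nu(\psi)\ge0$ for every term $\psi$ of width $s$ that is nonnegative on $E$. Here $\nu(\psi)$ denotes the integral. Equivalently, $\nu(\phi_I)\in\operatorname{conv}\phi_I(E)$ for every tuple $\phi_I$ of $s$ features.

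**Lemma 3.** *Suppose $|\mathcal F|\le N$, $k\ge Cs^2\log N$, and $\epsilon^2L\ge C_0k^5$. Let $\mathbb P(S\in E)\ge e^{-k}$. With probability at least $1-e^{-2k}$ over $G$, there is a pseudo-distribution $\nu$ on $E$ with*
$$\|\nu(Y)-\rho G\|\le C\sqrt k.$$

*Proof.* Let $\mathcal P$ be the set of means $\nu(Y)$ of pseudo-distributions on $E$. It is a polyhedron containing $E$. The entries of $Y$ are features, so $\mathcal P\subseteq[-\sqrt L,\sqrt L]^d$, a cube of diameter at most $n^2\le N$.

The function $\operatorname{dist}(\cdot,\mathcal P)$ is convex and 1-Lipschitz, and it vanishes at $S$ with probability at least $e^{-k}$. It is at most $n^2$ on signals. Lemma 2 therefore gives
$$\|\operatorname{dist}(S,\mathcal P)\|_{L^2}\le C\sqrt k.$$
For each value of $S$, choose a pseudo-distribution $\nu^S$ on $E$ whose mean is nearest to $S$. Apply $K^*$ to each of its coordinates to obtain a signed measure $\tilde\nu$ on $E$, depending on $G$. By (7), $\tilde\nu$ has mass one and
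$$\|\tilde\nu(Y)-\rho G\|_{L^2}\le\|\nu^S(Y)-S\|_{L^2}\le C\sqrt k.\tag{11}$$

We next correct $\tilde\nu$ so that it satisfies every constraint exactly. Fix a tuple $I$. If $\phi_I$ is constant on $E$, its constraint already holds. Otherwise, John's theorem gives affine coordinates on the affine hull of $\phi_I(E)$ in which $\mathcal C_I=\operatorname{conv}\phi_I(E)$ lies between the centered balls of radii $1$ and $s$. Let $\mu_I$ be a probability measure on $E$ with $\mu_I(\phi_I)=0$. Let $e_I\ge0$ be the least number with $\tilde\nu(\phi_I)\in(1+e_I)\mathcal C_I$.

Put $\zeta=N^{-s-1}$. The polar of $\mathcal C_I$ has a $(\zeta/s)$-net $\mathcal N$ of size at most $(3s/\zeta)^s$. For $u\in\mathcal N$, the function $\beta_u=1-\langle u,\nu^S(\phi_I)\rangle$ takes values in $[0,1+s]$. The gauge of $\mathcal C_I$ at a point $x$ is at most $(1-\zeta)^{-1}\max_{u\in\mathcal N}\langle u,x\rangle$. Hence
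$$1+e_I\le(1-\zeta)^{-1}\Big(1+\sum_{u\in\mathcal N}(K^*\beta_u)^-\Big).$$
By Lemma 1,
$$\mathbb Ee_I\le2\zeta+6(1+s)(3s/\zeta)^se^{-k}\le3\zeta.$$

Define
$$\nu=\frac{\tilde\nu+\sum_Ie_I\mu_I}{1+\sum_Ie_I}.$$
For each $I$, we have $(\tilde\nu+e_I\mu_I)(\phi_I)\in(1+e_I)\mathcal C_I$, and the remaining summands are positive measures on $E$. Thus $\nu$ is a pseudo-distribution. Also
$$\tilde\nu(Y)-\nu(Y)=\sum_Ie_I\big(\nu(Y)-\mu_I(Y)\big),$$
whose expected norm is at most $N^s\cdot3\zeta\cdot N=3$.

Together with (11), this gives $\mathbb E\operatorname{dist}(\rho G,\mathcal P)\le C\sqrt k$. This distance is a 1-Lipschitz function of $G$. By Gaussian concentration, it exceeds its mean by $2\sqrt k$ with probability at most $e^{-2k}$. $\square$

### A.3 Proof of Theorem 1

Choose $\epsilon=(C_0k^5/L)^{1/2}$, which is at most $1/2$ by the assumption on $k$. Below, the *mass* of a set is its probability under $S$.

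*Pruning.* Let $B_0$ be the set of accepted signals with $\|Y\|\le n+C\sqrt k$. By Lemma 2, it has mass at least $1/(2N)$. Put $w=\log_2(N+1)$. A *cell* is an intersection of at most $w$ sets of the form $\{\phi\ge0\}$ or $\{\phi<0\}$, with $\phi\in\mathcal F$.

We define $B_0\supseteq B_1\supseteq\dots\supseteq B_N$. Given $B_i$, do the following for every cell $H$ and every $\phi\in\pm\mathcal F$.

- If $B_i\cap H$ has mass less than $e^{-k}$, mark all of it.
- Otherwise, let $t^*$ be the largest number such that $E=B_i\cap H\cap\{\phi\ge t^*\}$ has mass at least $e^{-k}$. Call $E$ a *witness*, and mark $B_i\cap H\cap\{\phi>t^*\}$.

Obtain $B_{i+1}$ by deleting all marked points. There are at most $2N^2(2N+1)^w\le e^k/(4N)$ triples $(i,H,\phi)$, and each marks mass less than $e^{-k}$. Hence $B_N\ne\emptyset$. None of these sets depends on $G$.

*Good centers.* By Lemma 3 and a union bound, the following hold with probability at least $1-1/N$. First, $|\|G\|-n|\le C\sqrt k$. Second, every witness carries a pseudo-distribution $\nu$ with $\|\nu(Y)-\rho G\|\le C\sqrt k$. Fix such a $G$. Then
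$$\|\nu(Y)-G\|\le\epsilon\|G\|+C\sqrt k\le Ck^{5/2}n^{1/2}.\tag{12}$$
Since $\|Y\|^2$ is a feature and witnesses lie in $B_0$, we have $\nu(\|Y\|^2)\le(n+C\sqrt k)^2$. Therefore
$$\nu(\|Y-G\|^2)=\nu(\|Y\|^2)-\|G\|^2-2\langle G,\nu(Y)-G\rangle\le Ck^{5/2}n^{3/2}.\tag{13}$$
At the radii stated in the theorem, (12) and (13) show that $\nu$ is nonnegative on every permitted ball term in (3).

*Induction on the certificate.* Suppose a certificate exists. Consider a node with region $\Omega$ whose subtree has $b$ bound steps and $\ell$ leaves. Let $H$ be a cell defined by at most $w-\log_2\ell$ conditions, and let $i+b\le N$. We claim that
$$B_i\cap H\subseteq\Omega\quad\Longrightarrow\quad B_{i+b}\cap H=\emptyset.\tag{14}$$

At a leaf, $f>0$ on $\Omega$ while $f\le0$ on $B_i$, so (14) holds.

At a bound step deriving $\phi\le t$, we may assume that $B_i\cap H$ has mass at least $e^{-k}$, since otherwise it is deleted. The witness $E$ of $(i,H,\phi)$ lies in $\Omega$. Applying its pseudo-distribution to (3) gives $t\ge\nu(\phi)\ge t^*$. Every point of $B_{i+1}\cap H$ has $\phi\le t^*$, so this set lies in the child's region. The claim for the child gives (14).

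At a branch step, choose a child with at most $\ell/2$ leaves. Let $H'$ be its branching condition and $b'$ its number of bound steps. The claim for this child and the cell $H\cap H'$ gives $B_{i+b'}\cap H\cap H'=\emptyset$. So $B_{i+b'}\cap H$ lies in the other child's region. The claim for that child, with the same cell $H$, gives (14).

Applying (14) at the root, with $i=0$ and $H$ the whole space, gives $B_N=\emptyset$. This is a contradiction. $\square$

## B Proof of Theorem 2

Call a center $a$ *typical* if
$$\big|\|a\|^2-n^2\big|\le n^{5/4},\qquad\|a\|_1\ge0.79n^2,\qquad\|a\|_{\rm op},\ \|\operatorname{sign}(a)\|_{\rm op}\le3\sqrt n,$$
and its entries lie in $[-\sqrt L,\sqrt L]$ but not in $L^{-1/2}\mathbb Z$. The matrix $G$ is typical with probability $1-o(1)$. In particular, both spectral norms are $(2+o(1))\sqrt n$ by [26].

Our networks carry some values unchanged through several layers, using $t=\operatorname{ReLU}(t+n^2)-n^2$. These values are input entries or nonnegative combinations of activations. Interval bounds show that the corresponding neurons are active on the ball, so the backward pass treats them exactly.

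### B.1 A local proof that signal and noise are far apart

Let $B^*$ be the set of signals with $|\|Y\|^2-n^2|\le n^{5/4}$ and no zero row. The variance of $\|S\|^2$ is at most $2n^2$, and each row vanishes with probability at most $2^{-n}$. So $B^*$ has mass $1-o(1)$.

For $Y\in B^*$ and typical $a$, put $Q=YY^T$, $\kappa=\|Q\|$ and $\Delta=a-Y$. Since $Q$ has rank at most $L$, we have $\kappa\ge\|Y\|^2/\sqrt L\ge18n^{3/2}$. Expanding $aa^T=(Y+\Delta)(Y+\Delta)^T$ gives
$$\begin{aligned}5\kappa\|\Delta\|^2={}&\Big\|\frac Q2-aa^T\Big\|^2+\Big\|\frac{QY}{2\sqrt\kappa}+2\sqrt\kappa\,\Delta\Big\|^2+\langle\kappa I+Q,\Delta\Delta^T\rangle\\&+\Big[\frac{3\kappa^2}4-\|aa^T\|^2-\frac{\|QY\|^2}{4\kappa}\Big].\end{aligned}\tag{15}$$
Here $\|QY\|^2=\operatorname{tr}Q^3\le\kappa^3$ and $\|aa^T\|^2\le10n^3\le\kappa^2/4$. The bracket is therefore at least $\kappa^2/4\ge5\kappa\cdot0.9n^{3/2}$.

Let $l_i>0$ be the norm of row $i$ of $Q$, and set
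$$b_{ij}=\frac\kappa2\Big(\frac{Q_{ij}^2}{l_i^2}+\frac{l_j^2}{\kappa^2}\Big).$$
Then $\sum_jb_{ij}=\kappa$ and $b_{ij}\ge|Q_{ij}|l_j/l_i$. Thus
$$\langle\kappa I+Q,\Delta\Delta^T\rangle=\frac12\sum_{i,j,t}\big(b_{ij}\Delta_{it}^2+2Q_{ij}\Delta_{it}\Delta_{jt}+b_{ji}\Delta_{jt}^2\big),$$
and every summand is nonnegative because $b_{ij}b_{ji}\ge Q_{ij}^2$.

Call the following quantities *statistics*: the entries of $Y$, $Q$ and $QY$, and the numbers $l_i^2$, $\kappa^2$, $\|QY\|^2$ and $\|Y\|^2$. On signals, each is a fixed power of $L^{-1/2}$ times an integer of polynomial magnitude. Dividing (15) by $5\kappa$ writes $\|\Delta\|^2-0.9n^{3/2}$ as a sum of nonnegative quantities, each depending on $Y$ through at most six statistics.

Let $\chi(Y)$ list the indicators of all possible values of all tuples of at most six statistics. It has polynomial length. There are vectors $p(a),p'\ge0$, with entries at most $5n^2$, such that on $B^*$
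$$\|a-Y\|^2-0.9n^{3/2}=\langle p(a),\chi(Y)\rangle,\qquad n^2+n^{5/4}-\|Y\|^2=\langle p',\chi(Y)\rangle.\tag{16}$$
Values that do not occur on $B^*$ receive coefficient zero.

A ReLU network of constant depth and polynomial size computes $\chi$ exactly on signals. It computes squares of bounded integers by piecewise linear interpolation, and products by polarization. For integer vectors, the indicator of $m=m'$ is $\operatorname{ReLU}(1-\|m-m'\|_1)$. From now on, $\chi$ denotes this network, whose outputs are ReLU activations.

### B.2 The network for parts 1 and 2

Let $\mu=L^{-1/2}$. The first layer also computes $F(Y)=\sum_{i,j}\varphi(Y_{ij})$, where
$$\varphi(t)=\mu|t|+2\mu\sum_{i=1}^L\big(\operatorname{ReLU}(t-i\mu)+\operatorname{ReLU}(-t-i\mu)\big).$$
This interpolates $t^2$ on $\mu\mathbb Z\cap[-\sqrt L,\sqrt L]$, so $F(Y)=\|Y\|^2$ on signals.

Put $v(Y)=(1,Y,F(Y),\chi(Y))$. Let $\Pi$ be the orthogonal projector whose kernel is the span of $v(B^*)$. Define
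$$f(Y)=n^3\|\Pi v(Y)\|_1-1.$$
Then $f=-1$ on $B^*$.

Suppose a linear functional $\ell$ vanishes on $v(B^*)$ and has coefficients of magnitude at most $n^3$. Then $\ell(v)=\ell(\Pi v)$. Using the bounds $\operatorname{ReLU}(z)\ge\alpha z$ in the last layer, the backward pass obtains $f\ge\ell(v)-1$. By (16), both of the following functionals qualify:
$$\begin{aligned}\ell_1(v)&=2\langle a,Y\rangle-\|a\|^2-n^2-n^{5/4}+0.9n^{3/2}+\langle p(a)+p',\chi\rangle,\\ \ell_2(v)&=2\langle a,Y\rangle-\|a\|^2-F+0.9n^{3/2}+\langle p(a),\chi\rangle.\end{aligned}$$
The coefficients of $\chi$ are nonnegative, so the backward pass drops these terms using $\operatorname{ReLU}\ge0$.

*Proof of part 1.* Using $\ell_1$, the final bound is at least $0.9n^{3/2}-2n^{5/4}-2\|a\|r-1$. This is positive for $r=0.4\sqrt n$. $\square$

*Proof of part 2.* Using $\ell_2$, it remains to bound $-F$. Its neurons have coefficients $c_j\in\{-\mu,-2\mu\}$. Apply (1) with the input ball as ellipsoid, with $\tau=\eta=0$, and with
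$$g_j=c_j\mathbf 1[\hat z_j>0],\qquad\lambda_j=\frac{|c_j|}{2A_j},\qquad A_j=\max\{|\hat z_j|,\mu\}.$$
For all real $t$,
$$\operatorname{ReLU}(t)-\mathbf 1[\hat z_j>0]\,t\le\max\{|t-\hat z_j|-|\hat z_j|,0\}\le\frac{(t-\hat z_j)^2}{4A_j}+\mu\,\mathbf 1[|\hat z_j|<\mu].$$
Only $O(1)$ neurons per input entry have $|\hat z_j|<\mu$. Hence $\sum_jh_j\ge-Cn^2\mu^2\ge-Cn$.

Each of these neurons reads one input entry, so $M$ is diagonal. The multipliers attached to one entry form a harmonic sum of size $O(\log n)$. Thus (2) holds with $\sigma\le Cr^2\log n$.

Finally, $-g^Tz$ is the affine piece of $F$ at $a$. Its value at $a$ is at most $\|a\|^2+n^2\mu^2/4$. Its gradient is $2a+e$, with $\|e\|\le n\mu\le C\sqrt n$. The SDD bound therefore proves
$$F(Y)\le2\langle a,Y\rangle-\|a\|^2+\langle e,Y-a\rangle+C(n+r^2\log n).\tag{17}$$
The final bound on $f$ is at least $0.9n^{3/2}-C(n+r\sqrt n+r^2\log n)$. This is positive for $r=cn^{3/4}/\sqrt{\log n}$. $\square$

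### B.3 The network for part 3

*The encoder.* Alon and Naor [21] give a randomized polynomial-time algorithm that, for a rational matrix $R$, finds sign vectors $u,v$ with
$$\mathbb E\,u^TRv\ge0.56\max_{u',v'\in\{\pm1\}^n}u'^TRv'.$$
By repetition, it achieves ratio $1/2$ with exponentially small failure probability.

Let $\gamma=2\sqrt L\le\sqrt n/10$ and $J=n^3$. For a signal $Y$, the rational matrix $Z=Y/\gamma$ is half of an average of rank-one sign matrices. Start from $R_0=0$. For $t=1,\dots,J$, apply the algorithm to $R_{t-1}$ to obtain $u_t,v_t$, and set
$$R_t=R_{t-1}+Z-u_tv_t^T.$$
Since $\langle R_{t-1},Z-u_tv_t^T\rangle\le0$, we have $\|R_J\|^2\le4n^2J$. Hence $\tilde Y=\frac\gamma J\sum_tu_tv_t^T$ satisfies
$$\|Y-\tilde Y\|_1\le2\gamma n^2/\sqrt J\le n/5.$$

There are at most $2^{2nL}$ signals, so after enough repetition one choice of random bits works for all of them. This gives a Boolean circuit of polynomial size. A ReLU network extracts the bits of the integers $\sqrt L\,Y_{ij}$ by interpolation and simulates the circuit exactly on signals.

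Pass each output through $t\mapsto1-\operatorname{ReLU}(2-\operatorname{ReLU}(t+1))$, which fixes $\pm1$. Call the resulting matrices $u,v\in\mathbb R^{n\times J}$. Interval bounds place their entries in $[-1,1]$ for every input.

*The decoder.* Put $\delta=\gamma\sqrt n/J$, and define
$$z^\pm_{ijt}=u_{it}\pm\frac{v_{jt}}{\sqrt n},\qquad P^\pm_{ij}=\delta\sum_{t\le J}\big(|z^\pm_{ijt}|-1\big),$$
$$f(Y)=\sum_{i,j}\Big[\operatorname{ReLU}(Y_{ij}-P^+_{ij})+\operatorname{ReLU}(-Y_{ij}-P^-_{ij})\Big]-n.$$
For signs $u_{it},v_{jt}$, we have $|z^\pm_{ijt}|=1\pm u_{it}v_{jt}/\sqrt n$. On signals, therefore, $P^\pm=\pm\tilde Y$ and $f=\|Y-\tilde Y\|_1-n<0$.

*Proof of part 3.* Let $\Sigma=\operatorname{sign}(a)$, and write $z_{ijt}$ for $z^\pm_{ijt}$ with sign $\Sigma_{ij}$. Slopes zero and one in the last layer give
$$f\ge\langle\Sigma,Y\rangle-\delta\sum_{i,j,t}|z_{ijt}|+\delta n^2J-n.\tag{18}$$
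The ellipsoid
$$(n+3)\|u\|^2+4\|v\|^2\le(n+7)nJ$$
circumscribes the box of $(u,v)$. We give the carried coordinates infinite semiaxes. Large finite semiaxes, with a slight enlargement of the ellipsoid, change the bound arbitrarily little.

Since $\|\Sigma\|_{\rm op}\le3\sqrt n$,
$$\sum_{i,j,t}z_{ijt}^2=n\|u\|^2+\|v\|^2+\frac2{\sqrt n}\langle u,\Sigma v\rangle\le(n+3)\|u\|^2+4\|v\|^2.\tag{19}$$

In (18), each of the neurons $\operatorname{ReLU}(\pm z_{ijt})$ has coefficient $-\delta$ and center $\hat z=0$. Give each the slope $-\delta/2$ and multiplier $\lambda=\delta/2$, with $\tau=\eta=0$. The linear parts cancel in pairs, and each offset $h_j$ equals $-\delta/4$. Inequality (19) says precisely that $\sigma I\succeq M$ for $\sigma=\delta(n+7)nJ$. The dense bound gives
$$-\delta\sum_{i,j,t}|z_{ijt}|+\delta n^2J\ge-\tfrac72\delta nJ\ge-0.35n^2.$$
On the ball, $\langle\Sigma,Y\rangle\ge0.79n^2-nr$. For $r=0.4n$, (18) yields $f\ge0.04n^2-n>0$. $\square$

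## C Extension: intervals can lose the full factor $\sqrt d$

When the noise has smaller variance than the signal, the norm alone separates the two classes by distance $\Omega(n)$. First-order certificates cannot exploit this on any small network.

**Corollary 1.** *Let the center be $a=G/2$. Under the assumptions of Theorem 1, with probability at least $1-1/N$ there is no first-order certificate of width $s$, size at most $N$, and radius $r\ge C\sqrt k$. In particular, $\alpha,\beta$-CROWN is limited to radius $O(\log N)$. In contrast, a network with one hidden layer accepts $S$ with probability $1-o(1)$, and the SDD bound certifies radius $cn/\sqrt{\log n}$ with probability $1-o(1)$.*

*Proof.* Repeat Appendix A.3 with $\rho=1/2$. Estimate (12) becomes $\|\nu(Y)-a\|\le C\sqrt k$, and (13) is not needed.

For the second statement, take $f=n^2/2-F$, which accepts $B^*$. The derivation of (17) uses only that the entries of $a$ lie in $[-\sqrt L,\sqrt L]$ and off the grid. It bounds $F$ on the ball by $(1/4+o(1))n^2+Cr^2\log n$, which is less than $n^2/2$ for small $c$. $\square$

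## D Limitations

Theorem 2 certifies the noise class and gives only clean accuracy on the signal class. We do not prove that the dense bound certifies both classes on one network. The results are asymptotic, and the constants and network sizes are too large to predict benchmark performance. The exponents are sharp for this detection problem, but other problems may have larger gaps.

Definition 1 does not cover general cutting planes, clauses shared between branches, or splits along directions chosen after seeing the center. It also excludes spectral norms of large matrices that depend on the center. Theorem 2 shows that one such computation is enough to pass the barrier.
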